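# Distributed Detection of Asynchronous Changes over Arbitrary Networks: Short Messages Cost a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change reaches an unknown subset of $N$ sensors, each at its own unknown time. Messages travel one hop per sampling period, and every node must raise its own alarm while keeping its average run length above $\gamma$. We give a single procedure for this problem that needs no map of the network and sends $O((\log\log\gamma N)^2)$ bits per link and step. On every network of bounded degree, at every node and for every pattern of change, its delay is within a constant factor of the time it takes $\log\gamma$ units of information to reach that node. This is also the benchmark for a procedure that is told the pattern and has unlimited bandwidth. On arbitrary networks the same bound holds with an additional $O(\log N)$ term. The factor tends to one when the change is close to the node. It cannot be removed in general: on some networks, even messages of $(\log\gamma)^{1-\varepsilon}$ bits lose a factor $2-\varepsilon$. Average consensus can be exponentially slower than our procedure, whatever its weights.

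## 1 Introduction

An earthquake or a contaminant moving through a sensor network reaches some sensors early, some late, and many not at all. A node that has to react cannot always wait for a distant hub, and its links carry few bits. For this setting, Liu, Zhang and Xie [1] proposed running average consensus on the local CUSUM statistics, with no model of how the change spreads. Their delay bound concerns a fixed network whose sensors all change together. For asynchronous changes, their simulations show that consensus, a central hub and non-cooperating sensors each win in some scenario. Can one distributed procedure do about as well as the best procedure in every scenario, however large the network?

We show that it can, up to a constant factor, and that such a factor is necessary. The benchmark at node $v$ is the first time $D_v$ by which post-change observations carrying $\log\gamma$ units of Kullback–Leibler information could have reached $v$. To first order no procedure beats $D_v$, unless $D_v$ is as large as a power of $\gamma$ (Theorem 3). Our procedure has delay $O(D_v)$ on networks of bounded degree and $O(D_v+\log N)$ on all networks, simultaneously for all nodes, affected sets and onset times (Corollary 1). Conversely, there are networks where long messages achieve $(1+o(1))D_v$ and short messages cannot achieve less than about $2D_v$ (Theorem 4).

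Both results concern double counting. A node would like to add up the evidence in a ball around itself. The balls of different nodes overlap, and a link cannot carry a separate sum for each. Randomized estimates of the sums are short, but they sometimes overshoot, and here an overshoot must be as rare as $1/\gamma$. Our main tool is a counting test that never overshoots and examines all balls of radius $r$ at once, in $O(r)$ steps, on any graph.

### 1.1 Related work

With a fusion center, an unknown affected subset is well understood. The sum of local CUSUM statistics is first-order optimal [2], and second-order optimal rules exist [3]. Large numbers of streams are treated in [4, 5, 6], and we borrow the soft thresholding of local CUSUM statistics from [6]. The closest result for asynchronous changes is that of Zou, Veeravalli, Li and Towsley [7], who prove first-order optimality for unknown onset times. They keep the number of sensors fixed, and their fusion center sees all data without delay. One-shot schemes are studied in [8]. When the affected sensors are known and report directly to a center, one-bit messages cost nothing to first order [9].

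Without a fusion center, consensus methods were developed for change detection in [1, 10] and for sequential testing in [11]. The asymptotic guarantees of [1, 11] keep the graph fixed, so travel time disappears into lower-order terms. The restriction that information moves one hop per step, on which $D_v$ rests, is used for hypothesis testing in [11, 12]. We know of no earlier guarantee that is uniform over networks, nodes and unknown patterns of change.

The first step of our test is the neighborhood-size sketch of Flajolet and Martin [13] and Cohen [14]. We use it only to decide where evidence is sent, so its errors cannot cause a false alarm. Exact sums over the $r$-balls of $k$ nodes can be computed in $O(k+r)$ steps [15]. Sparse covers [16] avoid the term $k$, but with polylogarithmic messages their guarantee multiplies $r$ by a factor that grows with the network. The aim of making aggregation time depend on the instance goes back to [17]. Theorem 4 is in the spirit of the lower bounds for deterministic counting of distinct elements [18, 19]. It needs a different proof, because our receiver knows how the senders' neighborhoods overlap and the procedure may be randomized.

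### 1.2 Background

Let $\mathcal P_1$ and $\mathcal P_2$ be mutually absolutely continuous distributions, and put $L=\log(d\mathcal P_2/d\mathcal P_1)$. We assume that under $\mathcal P_2$ the variable $L$ has mean $\mu_2>0$ and finite variance $\sigma_2^2$. The CUSUM statistic [20] of the observations $x_u^1,x_u^2,\dots$ of sensor $u$ is
$$y_u^t=\big(y_u^{t-1}+L(x_u^t)\big)^+,\qquad y_u^t=0\ \text{ for } t\le 0 .$$
It is at least the sum of $L$ over any time interval that ends at $t$. When there is no change, $y_u^t$ is distributed as the maximum of the random walk with steps $L$ up to time $t$. Doob's inequality then gives
$$\mathbb P_\infty(y_u^t\ge x)\le e^{-x}.\tag{1}$$
Throughout, $\gamma\ge16$, and $C$ denotes constants that depend only on $\mathcal P_1$ and $\mathcal P_2$.

## 2 Distributed counting detection procedure

The network is a finite connected graph $G=(\mathcal V,\mathcal E)$ with distance $d$ and balls $\mathcal B(v,r)$. Of its nodes, $N$ are sensors. The other nodes, if there are any, take no measurements but relay messages and raise alarms.

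At each time $t=1,2,\dots$ a node reads the messages sent to it at time $t-1$. It then makes its observation, draws private random bits, may raise an alarm, and sends a message over each of its links. Its first alarm time is $T_v$. Nodes keep communicating after an alarm.

A *pattern* $\tau$ assigns to each sensor an onset time $\tau_u\in\{1,2,\dots,\infty\}$, with $\min_u\tau_u=1$. Under $\mathbb P_{\tau+s}$ all observations are independent, and sensor $u$ switches from $\mathcal P_1$ to $\mathcal P_2$ at time $s+\tau_u$. Under $\mathbb P_\infty$ no sensor switches.

We first describe a counting test. Its input is a radius $r$, an integer threshold $b$, and weights $w_u\in\{0,\dots,b\}$ at the sensors. Other nodes have weight zero. We say that $u$ holds $w_u$ *tokens*, and we write $w(A)=\sum_{u\in A}w_u$.

**Gathering.** Some nodes start with an integer *key* as their value, and the others start with $-\infty$. For $2r$ steps, every node replaces its value by the largest among its own and its neighbors' values, and records which node supplied it. Every node with a finite value then takes its tokens as its load. The $2r$ steps are now replayed backwards: in each, a node hands its whole current load to the node it recorded for that step.

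In this way the tokens of $u$ reach one node with the largest key in $\mathcal B(u,2r)$, provided that ball contains a key. The nodes whose tokens reach $c$ form the *cell* of $c$. Cells are disjoint, and the cell of $c$ lies in $\mathcal B(c,2r)$. Only the size of a load is transmitted, capped at $b$, so $c$ learns the weight of its cell capped at $b$.

**Counting test.** The test has four stages and takes $15r$ steps.

1. Each token draws an independent level in $\{0,\dots,\Lambda\}$, where $\Lambda=\lceil\log_2(8bN)\rceil$ and $\mathbb P(\text{level}\ge j)=2^{-j}$ for $j\le\Lambda$. A node with tokens uses their highest level as its key. Gather. Each node $u$ thereby learns $\theta(u)$, the highest level in $\mathcal B(u,2r)$.
2. Each token is *selected* independently with probability $1/(8b)$. A node $u$ with a selected token uses the key $-\theta(u)$. Gather. A node whose cell now has weight at least $b/4$ becomes a *leader*.
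3. Each leader draws one of 12 colors uniformly. For each color in parallel, the leaders of that color use the key $0$. Gather.
4. A node that has collected weight at least $b$ in any single gathering sets a flag. For $3r$ steps, all nodes forward whether they have heard a flag and which colors of leaders they have heard, including their own. A node *accepts* if it has heard a flag or four different colors.

Stages 1 and 2 move tokens in opposite directions. Stage 1 sends them toward high levels, which tend to lie where tokens are plentiful. Stage 2 sends them toward nodes that see few tokens. Lemma 1 shows that, around any ball of weight at least $b$, one of the two stages forms a large cell with constant probability.

**The procedure.** Let $n(r)\le N$ be a known nondecreasing upper bound on the number of sensors in a ball of radius $r$. One may always take $n(r)=N$. Put $b=\lceil\log 4\gamma\rceil$, and let $R\ge1$ be the least power of two that is at least $\log(4\gamma N)/\mu_2$.

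- (i) Each sensor updates its CUSUM statistic $y_u^t$.
- (ii) For each $r\in\{1,2,4,\dots,R\}$, at every time $t$ divisible by $15r$, the network starts 45 independent copies of the counting test with weights
$$w_u=\min\big\{b,\lfloor(y_u^t-\lambda_r)^+\rfloor\big\},\qquad \lambda_r=\log\big(b\,n(5r)\big).$$
A node raises an alarm whenever it accepts.
- (iii) A sensor with $y_u^t\ge\log(4\gamma N)$ floods a one-bit signal through the network. Every node that has this signal raises an alarm.

Each radius uses $O(\log b+\log\Lambda)$ bits per link and step, so a message has at most $C(\log\log\gamma N)^2$ bits. The nodes need a common clock, but no identifiers and no map of the graph.

## 3 Theoretical analysis of ARL and EDD

We consider the average run length of one node and, as in [1], that of the whole network:
$$\mathrm{ARL}_v=\mathbb E_\infty T_v,\qquad \mathrm{ARL}=\mathbb E_\infty\min_vT_v .$$
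The expected detection delay is Lorden's [21], taken separately for each node and pattern:
$$\mathrm{EDD}_v(\tau)=\sup_{s\ge0}\ \operatorname{ess\,sup}\ \mathbb E_{\tau+s}\big[(T_v-s)^+\mid\mathcal F_s\big].$$
Here $\mathcal F_s$ is generated by all observations and random bits up to time $s$.

Suppose an observer receives the data of sensor $u$ with lag $\ell_u\in\{0,1,\dots,\infty\}$. It has collected $\log\gamma$ units of information at time
$$\Theta(\ell)=\min\Big\{t\in\mathbb N:\ \mu_2\sum_u(t-\tau_u-\ell_u+1)^+\ge\log\gamma\Big\}.$$
Two choices of lags matter.

- The *oracle delay* $D_v$ is $\Theta(\ell)$ for $\ell_u=d(u,v)$.
- The *hub delay* $H_v(r)$ is $\Theta(\ell)$ for $\ell_u=0$ on $\mathcal B(v,r)$ and $\ell_u=\infty$ elsewhere. It describes a fusion center with instant access to that ball.

Both depend on $\tau$. The first two theorems are non-asymptotic and hold on every network. The proofs of the theorems and propositions are in the Appendix.

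**Theorem 1 (Lower bound for ARL).** *The procedure has $\mathrm{ARL}_v\ge\gamma$ for every $v$. If $n(r)\equiv N$, it also has $\mathrm{ARL}\ge\gamma$.*

**Theorem 2 (Upper bound for EDD).** *For every node $v$ and pattern $\tau$, the procedure satisfies*
$$\mathrm{EDD}_v(\tau)\le\min_{r\in\mathbb N}\Big\{H_v(r)+90\,r+\frac{\log\big(b\,n(10r)\big)}{\mu_2}\Big\}+C .$$

Thus every node performs like a fusion center for the best ball around it, apart from a bounded number of trips across that ball and a logarithmic term. The next theorem applies Lai's change-of-measure argument [22] to the data that can reach $v$.

**Theorem 3 (Oracle bound).** *Let $0<\varepsilon<1$ and $\gamma\ge\gamma_0(\varepsilon,\mathcal P_1,\mathcal P_2)$. Every procedure with $\mathrm{ARL}_v\ge\gamma$, even one that knows $G$ and $\tau$ and has unlimited bandwidth, satisfies*
$$\mathrm{EDD}_v(\tau)\ge(1-\varepsilon)^2\min\{D_v-1,\ \gamma^{\varepsilon/3}\}.$$

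The second term of the minimum matters only if the change starts about $\gamma^{\varepsilon/3}$ hops from $v$ or farther. Together, the three theorems give our main positive result.

**Corollary 1 (Optimality for every node and pattern).**

*(a) On any network, the procedure with $n(r)\equiv N$ has $\mathrm{ARL}\ge\gamma$ and, for all $v$ and $\tau$,*
$$\mathrm{EDD}_v(\tau)\le91D_v+C\log(2ND_v).$$

*(b) If all degrees are at most $\Delta$, where $\Delta\ge1$, the procedure with $n(r)=\min\{N,(\Delta+1)^r\}$ has $\mathrm{ARL}_v\ge\gamma$ and, for all $v$ and $\tau$,*
$$\mathrm{EDD}_v(\tau)\le C\log(\Delta+1)\,D_v .$$
*Hence, if $\gamma\ge C$ and $D_v\le\gamma^{1/4}$, its delay is at most $C\log(\Delta+1)$ times that of any procedure with $\mathrm{ARL}_v\ge\gamma$. The constant does not depend on the size of the network.*

*(c) If all affected sensors lie in $\mathcal B(v,r)$, where $r\ge1$, then*
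$$\mathrm{EDD}_v(\tau)\le D_v+90r+C\log\big(2n(10r)D_v\big).$$

By (c), on networks of bounded degree the delay is $(1+o(1))D_v$ whenever the affected sensors lie within distance $o(D_v)$ of $v$, whatever the diameter. On a fixed network the excess over $D_v$ is $O(\log\log\gamma)$, uniformly over all patterns.

The factor 91 can be replaced by one if messages are long, and nearly by one if the network is known and low-dimensional. Call $G$ *$K$-doubling* if every ball is covered by $K$ balls of half the radius. Let $\delta$ be the diameter of $G$ plus one.

**Proposition 1.** *Suppose that $G$ is known. In each of the following cases there is a procedure with $\mathrm{ARL}\ge\gamma$ and*
$$\mathrm{EDD}_v(\tau)\le(1+\varepsilon)D_v+C\log(\delta N\log\gamma)\quad\text{for all } v,\tau.$$

*(a) $\varepsilon=0$, and messages are unlimited.*

*(b) $0<\varepsilon<1$, the graph is $K$-doubling, and messages have $O_{K,\varepsilon}(\log 2\delta\cdot\log\log\gamma)$ bits.*

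Our main negative result is that no procedure with short messages does this on all networks. Its moment condition follows from the sub-Gaussian assumption of [1].

**Theorem 4 (Short messages cost a factor two).** *Assume $\chi=\mathbb E_{\mathcal P_2}e^{L}<\infty$, and let $0<\varepsilon<1$. For all large $\gamma$, with $a=\lceil(\log\gamma)^{\varepsilon/3}\rceil$, there is a network with $N\le(\log\gamma)^3$ sensors and diameter at most $6a$ that has the following property. For every procedure with $\mathrm{ARL}\ge\gamma$ and messages of at most $(\log\gamma)^{1-\varepsilon}$ bits, there are a node $v$ and a pattern $\tau$ with values in $\{1,\infty\}$ such that*
$$D_v\ge2a\qquad\text{and}\qquad\mathrm{EDD}_v(\tau)\ge(2-\varepsilon)D_v .$$

The procedure in Theorem 4 may know the network and use shared randomness. For these nodes and patterns, the logarithmic terms in Corollary 1(a) and Proposition 1(a) are $o(D_v)$. So long messages achieve $(1+o(1))D_v$, and the loss is due to bandwidth. Apart from logarithmic terms, the worst-case price of short messages therefore lies between 2 and 91. This holds for every message length from $C(\log\log\gamma N)^2$ to $(\log\gamma)^{1-\varepsilon}$ bits.

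## 4 Examples

We revisit the comparisons of [1] on large networks, using bounds in place of simulations. In this section every node is a sensor, $\mathcal P_1=\mathcal N(0,1)$ and $\mathcal P_2=\mathcal N(1,1)$.

**Consensus weights.** The procedure of [1] computes $\mathbf z^{t+1}=\mathbf W(\mathbf z^t+\mathbf y^{t+1}-\mathbf y^t)$ from $\mathbf z^0=0$, and node $v$ raises an alarm when $z_v^t\ge h$. The matrix $\mathbf W$ is symmetric, stochastic, and supported on the edges and the diagonal. Taking $\mathbf W=\mathbf I$ gives the one-shot scheme.

**Proposition 2.** *Suppose that all degrees are at most $\Delta$ and $N\le(\log\gamma)^3$. For large $\gamma$, every choice of $\mathbf W$ and $h$ with $\mathrm{ARL}\ge\gamma$ has $\mathbb E_\tau\min_vT_v\ge c\sqrt{\log\gamma}$ for every pattern $\tau$, where $c>0$ depends only on $\Delta$.*

**Synchronous changes.** Take a path of $\lceil\log\gamma\rceil$ nodes, and make each the root of a complete binary tree whose size is of order $\log\gamma$. Let all sensors of one unknown tree change together. At any node $v$ of this tree, $D_v=O(\log\log\gamma)$. Corollary 1(a) therefore gives delay $O(\log\log\gamma)$.

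Consensus and the one-shot scheme need at least $c\sqrt{\log\gamma}$ steps, by Proposition 2. A fixed hub needs order $\log\gamma$ steps when the change is in the end tree farther from it, by Theorem 3. All three are exponentially slower than our procedure.

**Asynchronous changes.** On a square grid of side $\lceil\log\gamma\rceil$, let the change spread from a node $o$ at speed $\kappa\in[1/\log\gamma,1]$, so that $\tau_u=1+\lfloor d(o,u)/\kappa\rfloor$. The number of post-change observations up to time $t$ has order $t(1+\kappa t)^2$ until the change fills the grid. Hence
$$D_v\asymp d(o,v)+(\kappa^{-2}\log\gamma)^{1/3}.$$
Our procedure attains this order at every node without knowing $o$, $\kappa$, or that the change is a wave. The procedure of Proposition 1(b) attains $(1+\varepsilon+o(1))D_v$.

## 5 Conclusion

One distributed procedure with very short messages is within a constant factor of the oracle delay at every node, for every way in which a change may reach the sensors. For unbounded degrees, or for the network-wide ARL, an additive $O(\log N)$ term appears. On some networks a factor two is unavoidable.

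We have not determined the exact factor. The networks of Theorem 4 have large degrees and many relays, and it remains open whether the factor can be one on all networks of bounded degree. Our constants depend on $\mathcal P_1$ and $\mathcal P_2$, so signals that weaken as the network grows are not covered.

## Appendix

We begin with four lemmas. The first is the core of the upper bound.

**Lemma 1.** *One copy of the counting test has the following properties, on every graph and at every node $v$.*

*(a) If $v$ accepts, then $w(\mathcal B(v,5r))\ge b$.*

*(b) If $w(\mathcal B(v,r))\ge b$, then $v$ accepts with probability at least $1/64$.*

*Proof.* (a) If $v$ accepts, then $\mathcal B(v,3r)$ contains either a node with a cell of weight at least $b$, or four distinct leaders. The Stage 2 cells of the four leaders are disjoint, and each has weight at least $b/4$. All these cells lie in $\mathcal B(v,5r)$.

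(b) Let $F$ be the event that some node of $\mathcal B(v,3r)$ collects weight at least $b$ in Stage 1. On $F$ the node $v$ accepts, so we may assume $\mathbb P(F)<1/64$. Write $u_x$ for the node that originally holds token $x$.

*Step 1: if Stage 1 rarely succeeds, there is little competition in Stage 2.* Fix $c\in\mathcal B(v,r)$. Let $X$ be the set of tokens in $\mathcal B(c,2r)$ and $m=|X|$. This ball contains $\mathcal B(v,r)$, so $b\le m\le bN$.

The *rivals* of $x\in X$ are the tokens $z$ with
$$d(u_z,u_x)\le2r\quad\text{and}\quad\theta(u_z)\le\theta(c).$$
Call $x$ *crowded* if it has at least $b$ rivals. Let $J$ be the number of crowded tokens in $X$, and call $c$ *free* if $J<m/2$. These notions depend only on $c$ and the levels. We claim that
$$\mathbb P(c\text{ is free})\ge1/2.\tag{2}$$

Say that $x$ *wins at* a node $u$ if $x$ lies in $\mathcal B(u,2r)$ and has a strictly higher level than every other token there. Let $E_x$ be the event that $x$ wins at $c$ and that the nodes at which $x$ wins have total weight at least $b$. The events $E_x$, $x\in X$, are disjoint. Each implies $F$, because the nodes at which $x$ wins belong to the Stage 1 cell of $u_x\in\mathcal B(v,3r)$.

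Now redraw the level of $x$ alone. The new configuration of levels has the same law as the old one. Suppose that $x$ was crowded in the old configuration and that its new level exceeds the old $\theta(c)$. Then $x$ wins at $c$ and at the node of each of its old rivals, so $E_x$ holds in the new configuration.

If $2^{\theta(c)}\le4m$, then $\theta(c)+1\le\Lambda$, and the new level exceeds $\theta(c)$ with probability $2^{-\theta(c)-1}\ge1/(8m)$. Summing over $x$ gives
$$\frac1{64}>\sum_{x\in X}\mathbb P(E_x)\ge\frac1{8m}\,\mathbb E\big[J;\ 2^{\theta(c)}\le4m\big]\ge\frac1{16}\,\mathbb P\big(J\ge m/2,\ 2^{\theta(c)}\le4m\big).$$
A union bound over $X$ gives $\mathbb P(2^{\theta(c)}>4m)\le1/4$. Hence $\mathbb P(J\ge m/2)\le1/4+1/4$, which proves (2).

*Step 2: a leader appears.* Fix a set $Z$ of exactly $b$ tokens in $\mathcal B(v,r)$. For $z\in Z$, let $A_z$ be the event that $z$ is the only selected token of $Z$ and that $c=u_z$ becomes a leader. Condition on levels for which $c$ is free, and on $z$ being selected. Another token of $Z$ is then selected with probability at most $1/8$.

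Let $x$ be an uncrowded token in $\mathcal B(c,2r)$. With probability at least $7/8$, no rival of $x$ other than $z$ is selected. In that case $c$ has strictly the largest Stage 2 key in $\mathcal B(u_x,2r)$, so $x$ is delivered to $c$.

By Markov's inequality, with probability at least $3/4$ at least half of the uncrowded tokens are delivered to $c$. These number at least $m/4\ge b/4$, so $c$ becomes a leader. Removing the conditioning,
$$\mathbb P(A_z)\ge\frac12\cdot\frac1{8b}\cdot\Big(\frac34-\frac18\Big)=\frac5{128b}.$$
The events $A_z$ are disjoint. Therefore $\mathcal B(v,r)$ contains a leader with probability at least $5/128$.

*Step 3: one leader suffices.* Condition on an outcome of Stages 1 and 2 with a leader $c\in\mathcal B(v,r)$. If $\mathcal B(v,3r)$ contains at least four leaders, then four fixed ones get different colors with probability at least $1-6/12=1/2$. In that event $v$ accepts.

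Otherwise, with probability at least $5/6$, no other leader in $\mathcal B(v,3r)$ gets the color of $c$. For every $u\in\mathcal B(v,r)$, the node $c$ is then the only leader of that color in $\mathcal B(u,2r)$. So the Stage 3 cell of $c$ contains all tokens of $\mathcal B(v,r)$, the node $c$ sets a flag, and $v$ accepts.

Altogether $v$ accepts with probability at least $5/256>1/64$. ∎

**Lemma 2.** *Let $A\ge1$, $h\ge2$ and $\lambda=\log(Ahn)$. Let $Y_1,Y_2,\dots$ be at most $n$ independent variables with $\mathbb P(Y_i\ge x)\le Ae^{-x}$ for $x>0$. Then $\mathbb P\big(\sum_i(Y_i-\lambda)^+\ge h\big)\le e^{2-h}$.*

*Proof.* With $\eta=1-1/h$,
$$\mathbb E\,e^{\eta(Y_i-\lambda)^+}\le1+\int_0^\infty\eta e^{\eta x}Ae^{-\lambda-x}\,dx\le1+\frac1n .$$
Markov's inequality gives the bound $e\cdot e^{-\eta h}=e^{2-h}$. ∎

The next lemma uses two facts about a random walk $S_j$ whose steps have mean $\mu_2>0$ and variance $\sigma_2^2<\infty$.

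- The expected first time at which $S_j\ge x$, for $x>0$, is at most $x/\mu_2+1+\sigma_2^2/\mu_2^2$ [23].
- The last time at which $S_j\le0$ has finite mean [24].

By the strong Markov property, the time $M(x)=\min\{j:S_i\ge x\text{ for all }i\ge j\}$ therefore satisfies
$$\mathbb E\,M(x)\le x/\mu_2+C.\tag{3}$$

**Lemma 3.** *Let $\lambda\ge0$, let $h\le\log\gamma+5$ be a positive integer, and put $w_u^t=\min\{h,\lfloor(y_u^t-\lambda)^+\rfloor\}$. Let $\ell$ be lags with $\Theta(\ell)<\infty$. Under $\mathbb P_{\tau+s}$ there is a random integer $\xi\ge1$, determined by the observations after time $s$, such that*
$$\sum_{u:\,\ell_u<\infty}w_u^{s+t-\ell_u}\ge h\quad\text{for all }t\ge\xi,\qquad\text{and}\qquad\mathbb E\,\xi\le\Theta(\ell)+\lambda/\mu_2+C.$$

*Proof.* Write $\Theta=\Theta(\ell)$. Put
$$A=\{u:\tau_u+\ell_u\le\Theta\},\qquad k=|A|\ge1,\qquad m(t)=\sum_{u\in A}(t-\tau_u-\ell_u+1)^+ .$$
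Then $\mu_2m(\Theta)\ge\log\gamma$. Dropping the positive parts shows that $m(t)\ge m(\Theta)+k(t-\Theta)$ for every $t$.

List the variables $L(x_u^{s+j})$, for $u\in A$ and $j\ge\tau_u$, in increasing order of $j+\ell_u$. They are i.i.d., and their partial sums $S_j$ satisfy
$$\sum_{u\in A}y_u^{s+t-\ell_u}\ge S_{m(t)} .$$
Let $M=M\big(h+k(\lambda+1)\big)$ and $\xi=\min\{t:m(t)\ge M\}$. For $t\ge\xi$ we have $\sum_{u\in A}(y_u^{s+t-\ell_u}-\lambda-1)\ge h$. So either one weight equals $h$, or no weight is capped and their sum is at least $h$.

Finally, $m(\Theta)+k(\xi-1-\Theta)\le m(\xi-1)<M$. By (3),
$$\mathbb E\,\xi\le\Theta+1+\frac{\lambda+1}{\mu_2}+\frac1k\Big(\frac{h-\log\gamma}{\mu_2}+C\Big),$$
which gives the claim. ∎

**Lemma 4** (cf. [22]). *If $T\ge1$ is integer valued, $\mathbb E_\infty T\ge\gamma$ and $p\in\mathbb N$, then some $s\ge0$ has $\mathbb P_\infty(T>s)>0$ and $\mathbb P_\infty(T\le s+p\mid T>s)\le2p/\gamma$.*

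*Proof.* Otherwise $2p<\gamma$ and $\mathbb P_\infty(T>jp)\le(1-2p/\gamma)^j$ for all $j$. This gives $\mathbb E_\infty T\le\gamma/2$, a contradiction. ∎

### A.1 Proof of Theorem 1

By Lemma 1(a), node $v$ can accept in one of the 45 copies started at a given time and radius $r$ only if $w(\mathcal B(v,5r))\ge b$. By (1) and Lemma 2, this has probability at most $e^{2-b}$. Up to time $t$ there are at most $\sum_rt/(15r)\le2t/15$ pairs of starting time and radius.

By (1), rule (iii) is triggered up to time $t$ with probability at most $t/(4\gamma)$. Since $2e^2<15$,
$$\mathbb P_\infty(T_v\le t)\le te^{-b}+\frac t{4\gamma}\le\frac t{2\gamma}.$$
Hence $\mathbb E_\infty T_v\ge\int_0^{2\gamma}\big(1-\tfrac t{2\gamma}\big)\,dt=\gamma$.

If $n(r)\equiv N$, acceptance at any node requires the total weight of all $N$ sensors to be at least $b$. Lemma 2 bounds this event in the same way, so the calculation applies to $\min_vT_v$. ∎

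### A.2 Proof of Theorem 2 and Corollary 1

Fix $s$, condition on $\mathcal F_s$, and let $r$ be such that $H_v(r)<\infty$.

First let $r\le R$ be a power of two. Apply Lemma 3 with $h=b$, $\lambda=\lambda_r$ and the lags that define $H_v(r)$. Every test of radius $r$ that starts at or after time $s+\xi$ has $w(\mathcal B(v,r))\ge b$. Given all observations, these tests use independent random bits.

By Lemma 1(b), each group of 45 copies makes $v$ accept with probability at least $1-(63/64)^{45}>1/2$. The first such group starts within $15r$ steps of $s+\xi$, and on average at most two groups are needed. Hence
$$\mathrm{EDD}_v(\tau)\le H_v(r)+45r+\lambda_r/\mu_2+C.$$
For any other $r\le R$, round up to a power of two and use that $H_v$ is nonincreasing.

Now let $r>R$. Some sensor $u\in\mathcal B(v,r)$ has $\tau_u\le H_v(r)$. By (3), it triggers rule (iii) within an expected $\log(4\gamma N)/\mu_2+C\le r+C$ steps of its onset. The signal reaches $v$ in at most $r$ more steps. This proves Theorem 2.

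For the corollary, suppose that $\mathcal B(v,r)$ contains every sensor with $\tau_u+d(u,v)\le D_v$. Then $H_v(r)\le D_v$ and $b\le\log\gamma+3\le\mu_2n(r)D_v+3$. Theorem 2 gives
$$\mathrm{EDD}_v(\tau)\le D_v+90r+C\log\big(2n(10r)D_v\big).$$
This proves (c). The supposition always holds for $r=D_v$, which gives the delay bounds in (a) and (b).

For the last claim of (b), use Theorem 3 with $\varepsilon=3/4$ and the trivial bound $\mathrm{EDD}_v\ge1$. Every competing procedure has delay at least $\max\{1,(D_v-1)/16\}\ge D_v/17$. ∎

### A.3 Proof of Theorem 3

Put $p=\lfloor(1-\varepsilon)\min\{D_v-1,\gamma^{\varepsilon/3}\}\rfloor$. It suffices to show $\mathrm{EDD}_v(\tau)\ge(1-\varepsilon)(p+1)$, which is trivial if $p=0$. The function $m(t)=\sum_u(t-\tau_u-d(u,v)+1)^+$ is convex, with $m(0)=0$ and $\mu_2m(D_v-1)<\log\gamma$. So $\mu_2m(p)\le(1-\varepsilon)\log\gamma$.

Take $s$ from Lemma 4 for $T_v$. The event $\{T_v\le s+p\}$ depends only on $\mathcal F_s$, the random bits, and the observations $x_u^{s+t}$ with $t+d(u,v)\le p$. The log-likelihood ratio $Z$ of these data is a sum of $m(p)$ independent copies of $L$, and is independent of $\mathcal F_s$. By change of measure and Chebyshev's inequality,
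$$\mathbb P_{\tau+s}(T_v\le s+p\mid T_v>s)\le\gamma^{1-\varepsilon/2}\,\frac{2p}\gamma+\mathbb P_{\tau+s}\big(Z>(1-\tfrac\varepsilon2)\log\gamma\big)\le2\gamma^{-\varepsilon/6}+\frac{4\sigma_2^2}{\mu_2\varepsilon^2\log\gamma}.$$
For large $\gamma$ this is at most $\varepsilon$, which proves the claim. ∎

### A.4 Proof of Theorem 4

We build a network in which a node hears from $f$ collectors, each of which sees $k$ affected sensors. The node should raise an alarm if these are $fk$ different sensors. We show that the same messages can also arise from at most $2k$ affected sensors, which is too little evidence for an alarm.

**The network.** Fix an integer $f\ge\max\{2,\,32\log\chi/(\varepsilon\mu_2)\}$, and put
$$k=\Big\lceil\frac{2\log\gamma}{\varepsilon\mu_2fa}\Big\rceil,\qquad q=k^2,\qquad\beta=3a\big((\log\gamma)^{1-\varepsilon}+1\big),\qquad\alpha=\frac1{8f^4}.$$
As $\gamma\to\infty$, we have $k\asymp(\log\gamma)^{1-\varepsilon/3}$, $\beta\to\infty$ and $\beta=o(k)$. All $o(\cdot)$ terms below are uniform over procedures.

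- The sensors form $k$ rows of $(f+1)q$ sensors each.
- There is a *collector* $U$ for every way of choosing a set $U^j$ of $2q$ sensors from each row $j$. We identify $U$ with its set of sensors. It is joined to each of them by a path of length $a$.
- Each collector is joined by one edge to its own *gate*.
- There is a *user* for every set of $f$ collectors. It is joined to each of their gates by a path of length $a-1$.

All these paths have disjoint interiors. We have $N=(f+1)k^3\le(\log\gamma)^3$ for large $\gamma$. Any two sensors share a collector, and every node is within $2a$ of a sensor, so the diameter is at most $6a$.

**What a user can know.** Put $p=4a-2$ and $T=\min_vT_v$, and take $s$ from Lemma 4. Let $\omega$ consist of:

- the history up to time $s$, conditioned on $T>s$;
- all later random bits;
- for each sensor, two independent sequences of $p$ further observations, one from $\mathcal P_1$ and one from $\mathcal P_2$.

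For a set $X$ of sensors, run the procedure using the second sequence on $X$ and the first elsewhere. Let $A_v(\omega,X)$ be the indicator of $T_v\le s+p$ in this run. Let $M_U$ be the string of messages that collector $U$ sends to its gate at times $s+1,\dots,s+3a-2$. It takes at most $e^\beta$ values. For fixed $\omega$ we have two facts.

(I) *$M_U$ depends on $X$ only through $X\cap U$.* Distinct collectors are at distance at least $2a$, so a sensor not in $U$ is at distance at least $3a$ from the collector $U$.

(II) *For the user $v$ of $U_1,\dots,U_f$, the value $A_v(\omega,X)$ depends on $X$ only through $M_{U_1},\dots,M_{U_f}$.* Later messages from these collectors to their gates cannot affect $v$ by time $s+p$. A route from a sensor to $v$ that avoids these $f$ edges passes through another collector, its gate, another user, and a gate of $v$. Its length is at least $a+1+3(a-1)=p$. So it cannot deliver information from time $s+1$ by time $s+p$.

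**Small sets rarely cause an alarm.** Let $|Y|\le2k$. The likelihood ratio of the run with $Y$ to the run with $\emptyset$ has second moment $\chi^{|Y|p}\le\chi^{8ak}$. By Cauchy–Schwarz and the choice of $s$, every node $v$ satisfies
$$\sum_{|Y|\le2k}\mathbb E\,A_v(\omega,Y)\le(N+1)^{2k}\,\chi^{4ak}\,(2p/\gamma)^{1/2}\le\gamma^{-1/4+o(1)}.\tag{4}$$
The last step uses $k\log(N+1)=o(\log\gamma)$ and the choice of $f$.

**A random instance.** Independently of $\omega$, and independently for each row $j$, split the row uniformly at random into a *core* $Q_0^j$ and *petals* $Q_1^j,\dots,Q_f^j$, each of size $q$. Define collectors by $U_i^j=Q_0^j\cup Q_i^j$, and let $v$ be their user. Form $X$ by choosing one sensor uniformly and independently from each of the $fk$ petals. Let $m_i$ be the value of $M_{U_i}$ in the run with $X$.

*Claim.* With probability $1-o(1)$ there is a set $Y$ with $|Y|\le2k$ whose run, with the same $\omega$, also has $M_{U_i}=m_i$ for all $i$.

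To prove this, fix $\omega$. A *prefix* for $U_i$ is a tuple $\pi\in U_i^1\times\dots\times U_i^j$, where $0\le j\le k$. Complete it with independent uniform sensors from the petals $Q_i^{j+1},\dots,Q_i^k$. Let $\varphi_i(\pi,m)$ be the probability that $M_{U_i}=m$ when the affected sensors of $U_i$ are exactly these $k$. This is well defined by (I). We need two events of high probability.

First, given the splits, $m_i$ has law $\varphi_i(\emptyset,\cdot)$ on at most $e^\beta$ values. So with probability at least $1-fe^{-\beta}$,
$$\varphi_i(\emptyset,m_i)\ge e^{-2\beta}\quad\text{for all }i.\tag{5}$$

Second, fix $i$ and $j$, and condition on $U_i$ and on the splits of the rows after $j$. For each prefix $\pi$ of length $j-1$ and each $m$, the function $x\mapsto\varphi_i(\pi x,m)$ on $U_i^j$ is now fixed. The petal $Q_i^j$ is still a uniformly random half of $U_i^j$, and the core is the other half. For any fixed $E\subset U_i^j$, Hoeffding's inequality for sampling without replacement [25] shows that
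$$\big|\,|E\cap Q_0^j|-|E\cap Q_i^j|\,\big|\le\alpha^2q\tag{6}$$
fails with probability at most $2e^{-\alpha^4q/2}$. Each of our functions has at most $2q$ nonempty upper level sets. Hence (6) holds for all of these sets, for all $i,j,\pi,m$, except with probability at most
$$2fk(2q)^ke^{\beta}e^{-\alpha^4q/2}=o(1).$$

Assume both events. We build prefixes $\pi_1,\dots,\pi_f$ row by row, keeping track of
$$\Phi=\sum_{i=1}^f\log\varphi_i(\pi_i,m_i)\le0 .$$
Initially $\Phi\ge-2f\beta$, by (5). At row $j$, put $\rho_i(x)=\varphi_i(\pi_ix,m_i)/\varphi_i(\pi_i,m_i)$. The average of $\rho_i$ over the petal $Q_i^j$ is $1$.

**Case 1: $\rho_i(x)\ge1+\alpha$ for some $i$ and some $x\in Q_i^j$.** Extend each prefix by a sensor of its own petal that maximizes its ratio. All $f$ ratios are at least $1$, so $\Phi$ increases by at least $\log(1+\alpha)\ge\alpha/2$.

**Case 2: otherwise.** For each $i$, the function $\min\{\rho_i,1+\alpha\}$ has average $1$ over the petal. Integrating (6) over the levels shows that its average over the core is at least $1-2\alpha^2$. So there is $x\in Q_0^j$ for which the numbers $e_i=\min\{\rho_i(x),1+\alpha\}-1$ satisfy $\sum_ie_i\ge-2f\alpha^2$.

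Since every $e_i\le\alpha$ and $2f\alpha\le1$, it follows that $|e_i|\le f\alpha\le1/2$. Extend all $f$ prefixes by this one sensor. As $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the value of $\Phi$ decreases by at most $2f\alpha^2+f^3\alpha^2\le2f^3\alpha^2$.

Suppose Case 1 occurs in $J$ rows. Since $\Phi\le0$ at the end, we have $J\alpha/2\le2f\beta+2f^3\alpha^2k$. For large $\gamma$ this gives
$$J\le\frac{4f\beta}\alpha+\frac k{2f}\le\frac kf .$$
Let $Y$ be the set of all sensors used. Then $|Y|\le k+fJ\le2k$, and $Y\cap U_i$ consists exactly of the entries of $\pi_i$. The final value of $\Phi$ is finite, and on complete prefixes $\varphi_i$ takes only the values $0$ and $1$. So the run with $Y$ has $M_{U_i}=m_i$ for all $i$. This proves the claim.

**Completing the proof.** By the claim and (II), with probability $1-o(1)$,
$$A_v(\omega,X)\le\sum_{|Y|\le2k}A_v(\omega,Y).$$
Since $v$ is independent of $\omega$, (4) gives $\mathbb E\,A_v(\omega,X)=o(1)$. The pair $(v,X)$ is also independent of $\omega$, so the same bound holds for some fixed pair. Let $\tau$ equal $1$ on this $X$ and $\infty$ elsewhere. Then
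$$\mathrm{EDD}_v(\tau)\ge\mathbb E_{\tau+s}[T_v-s\mid T>s]\ge(4-o(1))\,a .$$
All $fk$ sensors of $X$ are at distance $2a$ from $v$, so $2a\le D_v\le(2+\varepsilon/2)a+1$. Since $4/(2+\varepsilon/2)>2-\varepsilon$, the theorem follows. ∎

### A.5 Proof of Proposition 1

Use the weights $w_u^t$ of Lemma 3 with $h=b+2$ and $\lambda=\log(2\delta hN)$. In both cases, node $v$ will compute one or more sums $\sum_uw_u^{t-\ell_u}$ over distinct sensors, with lags less than $2\delta$. It raises an alarm when one of these sums reaches $h$.

An alarm at any node at time $t$ implies
$$\sum_u\Big(\max_{t-2\delta<j\le t}y_u^j-\lambda\Big)^+\ge h .$$
By (1) and Lemma 2 with $A=2\delta$, this has probability at most $1/(4\gamma)$. So $\mathrm{ARL}\ge\gamma$, as in Section A.1. By Lemma 3, the delay is at most $\Theta(\ell)+\lambda/\mu_2+C$ for any of the lag vectors that $v$ uses.

(a) Forward all weights along shortest paths. Then $\ell_u=d(u,v)$ and $\Theta(\ell)=D_v$.

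(b) For each power of two $r<2\delta$, choose a maximal set of *heads* at mutual distances greater than $\varepsilon r/4$. Take a shortest-path forest rooted at the heads. Its depth is at most $\varepsilon r/4$.

At each step, every node adds its weight to the numbers just received from its children, caps the result at $h$, and passes it to its parent. Each head relays its result along shortest paths to all nodes within distance $2r$. By the doubling property, the number of heads within $2r$ of any node is bounded in terms of $K$ and $\varepsilon$. This gives the stated message length.

For each $r$, node $v$ adds the current numbers from all heads within $2r$. No sensor is counted twice, and each $u\in\mathcal B(v,r)$ is counted with lag at most $d(u,v)+\varepsilon r/2$. Take the least $r\ge\min\{D_v,\delta\}$. Then $\mathcal B(v,r)$ contains all sensors that contribute to $D_v$, and $r<2D_v$. Hence $\Theta(\ell)\le(1+\varepsilon)D_v+1$. ∎

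### A.6 Proof of Proposition 2

The increments of the CUSUM statistic satisfy
$$L(x_u^{t+1})\le y_u^{t+1}-y_u^t\le L(x_u^{t+1})^+ .$$
As noted in [1], $\sum_vz_v^t=\sum_vy_v^t\ge0$. So at every time some node $v$ has $(\mathbf W\mathbf z^t)_v\ge0$. If this node and all its neighbors next observe $L\ge h$, then $z_v^{t+1}\ge h$. Therefore
$$\gamma\le\mathrm{ARL}\le\mathcal P_1(L\ge h)^{-(\Delta+1)}.$$
Since $L$ is Gaussian, this forces $h\ge4c\sqrt{\log\gamma}$ for large $\gamma$, with $c=c(\Delta)>0$.

Under any pattern,
$$z_v^t\le\sum_{j=1}^t\sum_u(\mathbf W^{t-j+1})_{vu}\,L(x_u^j)^+ .$$
Both distributions give $\mathbb E\,e^{L^+}\le1+e<4$. Jensen's inequality and independence over time yield $\mathbb E_\tau e^{z_v^t}\le4^t$. Hence
$$\mathbb P_\tau\big(\min_vT_v\le h/2\big)\le Ne^{-h}\sum_{t\le h/2}4^t\le2N(2/e)^h .$$
This tends to zero because $N\le(\log\gamma)^3$. So $\mathbb E_\tau\min_vT_v\ge h/4\ge c\sqrt{\log\gamma}$ for large $\gamma$. ∎
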